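# Predicting collective consumption in exchange economies up to one bit, with an application to the Sonnenschein–Mantel–Debreu theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well aggregate data can predict the demand of a market of arbitrary utility maximizers. We assume that wealth is Lipschitz in prices with a given total constant, and that aggregate demand is observed without noise at i.i.d. prices, which are bounded away from zero and have a bounded density. Near most prices, market expenditure shares stay close to those of a surrogate market in which every unit of wealth is split between just two goods. The error is uniform over preferences and population sizes, and linear programming recovers such a surrogate. For exchange economies with $n\ge2$ goods and unit supply, the minimax Kullback–Leibler risk of predicting expenditure shares converges to exactly one bit as the sample grows, compared with $\log_2 n$ bits under Walras's law alone. We also find the limiting minimax risk of every compact, continuous decision problem when the sample size and then the Lipschitz constant grow. As an application, we show that representing all continuous excess demand functions $\mathbf z>-\mathbf 1$ on compact price sets requires a total endowment of exactly $n-1$ units of each good.

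## 1 Introduction

Sellers and planners often see prices and total purchases, but not the consumers behind them. Zhang, Guo, Wang and Ye (2026) propose to fit such data by a surrogate market of artificial consumers, called androids, and to make decisions with the surrogate. They bound the generalization gap for simple androids. They also show that simple androids can miss the real market, and ask whether some simple class suffices for a general market.

Classical theory suggests a bleak answer. By the Sonnenschein–Mantel–Debreu (SMD) theorem, every continuous function that satisfies Walras's law is, on a compact set of positive normalized prices, the excess demand of an exchange economy. This is usually summarized as "anything goes". If it applied to expenditure shares, no finite sample would say anything about the next price. We therefore ask: **How much of collective consumption can be predicted when nothing is known about preferences except that they are rational?**

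### 1.1 Motivation and our approach

The SMD theorem concerns net trades, and its proofs choose the endowments after the trades are given. An observer of consumption also knows the size of the market. This additional information turns out to be very restrictive.

Consider one agent and a small cell of prices. If its demand varies widely in the cell, then very different bundles almost tie as the cheapest way to reach some utility level. A tie between two bundles imposes one condition, and the utility level is one free parameter. Such ties can therefore occur at every price, which is the freedom used in proofs of the SMD theorem. A tie among three non-collinear bundles imposes two conditions. Because upper contour sets are nested, we can show that these ties occupy few cells, with a bound that does not depend on the utility function.

Thus, on most cells, an agent's demand stays near a line segment. Aggregate spending stays near a sum of segments, that is, a zonotope. A zonotope is centrally symmetric, while the simplex of expenditure shares is far from symmetric when there are many goods. The constants below all come from this contrast.

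### 1.2 Contributions

Throughout, prices lie on the simplex and are bounded away from zero. The statistical results assume noiseless observations at i.i.d. prices with a bounded density.

We first prove a structure theorem (Theorem 4.1). If wealth has a given modulus of continuity, then on most small cells aggregate spending is close to what $\binom n2$ *pair androids* with fixed budgets can spend. A pair android divides its budget arbitrarily between two specified goods. Every such set also occurs, up to a small error, for suitable Lipschitz wealth functions and concave utilities (Theorem 4.2).

Second, we compute the limiting minimax risk for exchange economies (Theorem 5.2 and Table 1). The upper bounds are attained by solving one linear program per cell. The lower bounds hold at every sample size, already with two agents and concave utilities. For example, a stock worth twice the total wealth asymptotically covers demand in every exchange economy, and no smaller factor does. Walras's law alone gives the factor $n$.

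**Table 1.** Limiting minimax risk. Here $\mathbf g$ is the vector of market expenditure shares.

| Action | Loss | Walras's law alone | Exchange economies |
|---|---|---|---|
| Forecast $\mathbf h\in\Delta_n$ | $\sum_j g_j\log_2(g_j/h_j)$ | $\log_2 n$ | $1$ |
| Forecast $\mathbf h\in\Delta_n$ | $\lVert\mathbf g-\mathbf h\rVert_\infty$ | $1-1/n$ | $1/2$ |
| Stock values $\mathbf h\ge\mathbf 0$ with $\sum_j h_j\le\chi$ | $\sum_j(g_j-h_j)_+$ | $(1-\chi/n)_+$ | $(1-\chi/2)_+$ |

Third, we find the limiting minimax risk for every compact action set and continuous loss, where the sample size and then the Lipschitz bound on wealth tend to infinity (Theorem 5.3). In this limit, the smallest convex forecast region with vanishing error occupies a fraction $\frac{(n-1)!}{n}\big(\frac{2}{n-1}\big)^{n-1}$ of the simplex.

Finally, we determine the total endowment that the SMD theorem needs (Theorem 5.4). We also characterize the sets of shares within which anything goes locally at the true supply (Theorem 5.5).

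Our sample bounds are exponential in $n$. The limiting values are exact, but we do not claim that the convergence rate is optimal.

## 2 Related literature

### 2.1 Characterization of aggregate demand

The SMD theorem is due to Sonnenschein (1973), Mantel (1974) and Debreu (1974). Refinements include McFadden et al. (1974), Mantel (1976) and Kirman and Koch (1986). Chiappori and Ekeland (1999) give a local version for analytic market demand.

Our constructions use Debreu's idea that the direction of an agent's trade can be fixed while its length is left free. Utilities for such agents appear in Geanakoplos (1984) and Chiappori and Ekeland (2004). The sufficiency half of Theorem 5.4 is a variant of the decompositions of Debreu and of McFadden et al., with the endowments accounted for. To our knowledge, the matching necessity is new.

Nonnegativity of consumption is known to restrict market demand at fixed incomes (Shafer and Sonnenschein, 1982). Other restrictions use few agents (Geanakoplos and Polemarchakis, 1980), the shape of the income distribution (Hildenbrand, 1983), or homothetic preferences (Sandomirskiy and Ushchev, 2024). Further restrictions follow from observed variation in individual endowments (Brown and Matzkin, 1996; Kübler et al., 2021) or from higher moments of demand (Maes and Malhotra, 2024). We use none of this additional information.

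### 2.2 Learnability and empirical content

Beigman and Vohra (2006) show that unrestricted rational demand is not PAC learnable, and Balcan et al. (2014) give positive results for parametric utilities. The closest work is Zhang et al. (2026), from which we take the model and the idea of redistributing wealth among androids. They prove an approximation lower bound of $\tanh(1)/2$ for a homothetic two-good target and restricted androids, using prices that approach the boundary. We allow general targets and all learning rules, and obtain matching bounds at interior prices.

Measuring a theory by the volume of its predictions follows Selten (1991). Crawford and Tian (2026) show, under price regularity conditions, that individual rationality loses its empirical content as goods are added to a sample of fixed size. We let the sample grow first, and find an exponentially small forecast region even after aggregation.

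### 2.3 Generic ties and zonotopes

Anderson and Klee (1952) bound the singular sets of a single convex function, and Mas-Colell and Neuefeind (1977) study generic uniqueness of demand. With finitely many bundles, a generic ray of prices avoids three-way ties by a dimension count; see Baldwin et al. (2026, Lemma 4.1). Our Lemma A.1 is a quantitative statement for an arbitrary nested family of sets. Zonotopes were used to aggregate production by Hildenbrand (1981).

## 3 Preliminaries

**Notations.** Let $n\ge2$, let $\Delta_n$ be the simplex with vertices $\mathbf e_1,\dots,\mathbf e_n$, and let $[\mathbf x,\mathbf y]$ denote a line segment. Distances, diameters and Lipschitz constants refer to the $\ell_1$ norm unless stated otherwise. Open sets and interiors of price sets are relative to the affine hull of $\Delta_n$. Lebesgue measure on that hull is normalized by $\mathrm{vol}(\Delta_n)=1$. The constant $C$ may change between occurrences, but never depends on the utilities, the number of agents, the sample size or the partition.

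### 3.1 Problem setting

**Real market.** Prices lie in $\mathcal P=\mathcal P_\kappa=\{\mathbf p\in\Delta_n:\mathbf p\ge\kappa\mathbf 1\}$, where $0<\kappa<1/n$. A market has finitely many agents. Agent $i$ has a locally non-satiated utility $u_i:\mathbb R^n_+\to\mathbb R$, a bounded wealth function $w_i:\mathcal P\to\mathbb R_+$, and a Borel demand function
$$
\mathbf x_i(\mathbf p)\in\arg\max\{u_i(\mathbf x):\mathbf x\ge\mathbf 0,\ \langle\mathbf p,\mathbf x\rangle\le w_i(\mathbf p)\}.
$$
Total wealth and aggregate spending are
$$
W(\mathbf p)=\sum_iw_i(\mathbf p),\qquad \mathbf g(\mathbf p)=\mathrm{diag}(\mathbf p)\sum_i\mathbf x_i(\mathbf p).
$$
An *exchange economy with supply* $\mathbf s$ has $w_i(\mathbf p)=\langle\mathbf p,\mathbf b_i\rangle$, with endowments $\mathbf b_i\ge\mathbf 0$ that sum to $\mathbf s$. Its excess demand is $\sum_i\mathbf x_i-\mathbf s$.

Let $\mathcal M_L$ be the class of markets with $W\equiv1$ and $\sum_i\mathrm{Lip}(w_i)\le L$. In these markets $\mathbf g(\mathbf p)\in\Delta_n$. Constant wealth corresponds to $L=0$. The class $\mathcal M_{\rm AD}$ of exchange economies with supply $\mathbf 1$ is contained in $\mathcal M_n$.

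In $\mathcal M_\infty=\bigcup_L\mathcal M_L$, every Lipschitz map $\mathbf g:\mathcal P\to\Delta_n$ occurs: give agent $j$ wealth $g_j(\mathbf p)$ and utility $x_j$. This class represents "Walras's law alone".

**Revealed preferences.** We observe $\{(\mathbf p_k,\mathbf g_k)\}_{k=1}^K$, where $\mathbf g_k=\mathbf g(\mathbf p_k)$.

**Assumption 1.** The prices $\mathbf p_1,\dots,\mathbf p_K$ and the test price $\mathbf p$ are independent, with a common distribution $\tau$ that has a bounded density on $\mathcal P$.

A rule maps the data and the test price, possibly at random, to an action $\alpha$. For a nonnegative loss $\ell$, define
$$
\mathrm{Risk}_K(\mathcal M)=\inf_{\text{rules}}\ \sup_{\text{markets in }\mathcal M}\ \mathbb E\,\ell(\alpha,\mathbf p,\mathbf g(\mathbf p)).
$$

**Price cells.** For $0<r\le1$, an *$r$-partition* $\mathcal B$ is a finite partition of $\mathcal P$ into nonempty Borel cells of diameter at most $r$. Each cell $B$ has a reference price $\mathbf p_B\in B$. The *$r$-grid* is the partition by half-open cubes of side $r/(2n)$ in the first $n-1$ coordinates. It has at most $Cr^{-(n-1)}$ cells.

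### 3.2 Pair androids

For each unordered pair of distinct goods $\{j,l\}$, introduce an android with wealth $a_{jl}\ge0$ that may divide its spending between $j$ and $l$ in any way. The spending vectors of this surrogate market form the zonotope
$$
Z(\mathbf a)=\sum_{j<l}a_{jl}[\mathbf e_j,\mathbf e_l],\qquad\text{with center}\qquad \mathbf h(\mathbf a)=\frac12\sum_{j<l}a_{jl}(\mathbf e_j+\mathbf e_l).
$$
Write $\mathcal W=\{\mathbf a\ge\mathbf 0:\sum_{j<l}a_{jl}=1\}$. Every $\mathbf g\in Z(\mathbf a)$ satisfies
$$
\mathbf 0\le\mathbf g\le2\mathbf h(\mathbf a).\tag{1}
$$

**Fact 1.** *If $w_i\ge0$ and $\boldsymbol\gamma_i,\boldsymbol\gamma_i'\in\Delta_n$, then $\sum_iw_i[\boldsymbol\gamma_i,\boldsymbol\gamma_i']\subseteq Z(\mathbf a)$ for some $\mathbf a\ge\mathbf 0$ with $\|\mathbf a\|_1=\sum_iw_i$.*

*Proof.* We have $(1-t)\boldsymbol\gamma+t\boldsymbol\gamma'=\sum_{j,l}\gamma_j\gamma_l'\,((1-t)\mathbf e_j+t\mathbf e_l)$. Assign the weight $\gamma_j\gamma'_l$ to the pair $\{j,l\}$, or to any pair containing $j$ if $j=l$. Then multiply by $w_i$ and add over $i$. ∎

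## 4 Local rationalization by the surrogate market

### 4.1 The structure of aggregate spending

For any market, put
$$
\bar W=\sum_i\sup_{\mathcal P}w_i,\qquad \omega(r)=\sum_i\ \sup_{\|\mathbf p-\mathbf p'\|_1\le r}|w_i(\mathbf p)-w_i(\mathbf p')|.
$$

**Theorem 4.1 (Structure).** *For every market and every $r$-partition $\mathcal B$, there are weights $\mathbf a_B\ge\mathbf 0$ with $\|\mathbf a_B\|_1=W(\mathbf p_B)$, and numbers $\eta_B\ge0$, such that*
$$
\sup_{\mathbf p\in B}\mathrm{dist}(\mathbf g(\mathbf p),Z(\mathbf a_B))\le\eta_B,\qquad
\sum_{B\in\mathcal B}\mathrm{vol}(B)\,\eta_B\le C\,\bar W^{3/4}\big(\bar Wr+\omega(r)\big)^{1/4}.
$$
*The constant depends only on $n$ and $\kappa$. In an exchange economy with supply $\mathbf s$, the vector $\mathrm{diag}(\mathbf p_B)\mathbf s$ is also within $\eta_B$ of $Z(\mathbf a_B)$.*

The proof is in Appendix A. The content of the theorem is its uniformity. On $\mathcal M_L$ we have $\bar W\le1+2L$ and $\omega(r)\le Lr$, so the average error is $O(r^{1/4})$ however fast demand oscillates. By (1),
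$$
\sum_{j=1}^n\ \sup_{\mathbf p\in B}g_j(\mathbf p)\le2W(\mathbf p_B)+n\eta_B.\tag{2}
$$
When $W\equiv1$, Walras's law bounds the left side only by $n$.

The next result shows that preferences alone can fill these zonotopes.

**Theorem 4.2 (Converse).** *Let $\epsilon\in(0,1)$, let $\mathcal B$ be the $r$-grid with $r\le\kappa\epsilon/2$, and choose any $\mathbf a_B\in\mathcal W$. There are Lipschitz wealth functions summing to one, and an open set $O\subseteq\mathcal P$ with $\mathrm{vol}(\mathcal P\setminus O)\le\epsilon$, with the following property.*

*Suppose a finite data set has distinct prices in $O$, and $\mathbf g_k\in Z(\mathbf a_B)$ whenever $\mathbf p_k\in B$. Then some market with these wealth functions and concave utilities satisfies $\|\mathbf g(\mathbf p_k)-\mathbf g_k\|_1\le6\epsilon$ for all $k$.*

The construction is in Appendix B.

### 4.2 The algorithm

The universe of pair androids is finite, so no separation oracle is needed.

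> **Algorithm 1: Local wealth redistribution**
>
> 1. Form the $r$-grid with $r=K^{-4/(4n-3)}$.
> 2. In each cell $B$ that contains data, find $\hat{\mathbf a}_B\in\arg\min_{\mathbf a\in\mathcal W}\max_{k:\mathbf p_k\in B}\mathrm{dist}(\mathbf g_k,Z(\mathbf a))$. In the other cells use uniform weights.
> 3. At a price $\mathbf p\in B$, return $\hat{\mathbf a}(\mathbf p)=\hat{\mathbf a}_B$.

Step 2 is a linear program. Its variables are the budgets, each android's spending on its two goods at each observation, and the residuals. The programs have total size $O(n^2K)$.

## 5 Performance guarantees

Assumption 1 holds in Sections 5.1 and 5.2, where constants may depend on $n,\kappa,L$ and the density bound. The proofs are in Appendix C.

### 5.1 Generalization risk

**Theorem 5.1 (Generalization bound).** *For every market in $\mathcal M_L$ with $L<\infty$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{dist}\big(\mathbf g(\mathbf p),Z(\hat{\mathbf a}(\mathbf p))\big)\le CK^{-1/(4n-3)}.
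$$

The center of the fitted zonotope gives asymptotically optimal forecasts and stocks.

**Theorem 5.2 (One bit).** *Fix a row of Table 1, and let $V$ be its last entry. If $\mathcal M=\mathcal M_{\rm AD}$, or $\mathcal M=\mathcal M_L$ with $n\le L<\infty$, then for every $K\ge1$,*
$$
V\le\mathrm{Risk}_K(\mathcal M)\le V+CK^{-1/(4n-3)}\log(K+1).
$$
*The lower bound holds for two-agent exchange economies with known endowments, concave utilities, and unique demands at interior prices. For every $K$, $\mathrm{Risk}_K(\mathcal M_\infty)$ equals the entry under "Walras's law alone".*

**Remark 1.** The second row uses the loss of Zhang et al. (2026). It follows that no universe of androids can both fit the data of every exchange economy arbitrarily well and have a uniform generalization gap that vanishes with $K$. Constant wealth does not remove this obstacle: with one agent and $w\equiv1$, the minimax risk for this loss is at least $\frac12(1-\frac1n)$.

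### 5.2 General decision problems

Let $\mathcal A$ be a compact metric space of actions, and let $\ell:\mathcal A\times\mathcal P\times\Delta_n\to\mathbb R_+$ be continuous. Consider a game in which nature announces the budgets of the pair androids, the planner chooses a distribution $\pi$ on $\mathcal A$, and the androids then spend adversarially. Define
$$
V(\mathbf p,\mathbf a)=\min_\pi\max_{\mathbf g\in Z(\mathbf a)}\int\ell(\alpha,\mathbf p,\mathbf g)\,d\pi(\alpha),\qquad
V^*=\int\max_{\mathbf a\in\mathcal W}V(\mathbf p,\mathbf a)\,d\tau(\mathbf p).
$$

**Theorem 5.3 (Value of aggregate data).** *For every finite $L$, $\limsup_{K\to\infty}\mathrm{Risk}_K(\mathcal M_L)\le V^*$. For every $\epsilon>0$, there is a finite $L$ such that $\mathrm{Risk}_K(\mathcal M_L)\ge V^*-\epsilon$ for all $K$. Hence*
$$
\lim_{L\to\infty}\ \lim_{K\to\infty}\mathrm{Risk}_K(\mathcal M_L)=V^*.
$$

**Corollary 5.1 (Forecast regions).** *Let the action be a nonempty compact convex set $S\subseteq\Delta_n$ with $\mathrm{vol}(S)\le v$, and let the loss be $\mathrm{dist}(\mathbf g,S)$. Then $\mathrm{Risk}_K(\mathcal M_L)\to0$ for every finite $L$ if and only if*
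$$
v\ge v_n:=\frac{(n-1)!}{n}\Big(\frac2{n-1}\Big)^{n-1}.
$$

For example, $v_2=1$, $v_3=2/3$ and $v_4=4/9$. By Stirling's formula, $v_n\sim\sqrt{2\pi/n}\,(2/e)^{n-1}$.

### 5.3 Misspecification error and total supply

Call $\mathbf z:\mathrm{int}\,\Delta_n\to\mathbb R^n$ *admissible* if it is continuous, $\langle\mathbf p,\mathbf z(\mathbf p)\rangle=0$, and $z_j(\mathbf p)>-1$ for all $j$ and $\mathbf p$. One unit of each good is physically enough for these trades. Rationality can require much more.

**Theorem 5.4 (The supply needed by the SMD theorem).** *Let $\mathbf s\in\mathbb R^n_+$.*

1. *Suppose $\mathbf s\ge(n-1)\mathbf 1$. For every $\kappa$, every admissible $\mathbf z$ is the excess demand on $\mathcal P_\kappa$ of an $n$-agent exchange economy with supply $\mathbf s$. The utilities are continuous, strictly increasing and quasi-concave, and demands are unique on $\mathcal P_\kappa$. The utilities can be taken concave if $\mathbf z$ is locally Lipschitz.*
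2. *Suppose $s_j<n-1$ for some $j$. There are $\kappa$, $\epsilon_0>0$ and a smooth admissible $\mathbf z$ such that the excess demand $\tilde{\mathbf z}$ of every exchange economy with supply $\mathbf s$ satisfies*
$$
\sup_{\mathbf p\in\mathcal P_\kappa}\|\mathrm{diag}(\mathbf p)(\tilde{\mathbf z}(\mathbf p)-\mathbf z(\mathbf p))\|_\infty\ge\epsilon_0.
$$
*If $\mathbf s=\delta\mathbf 1$, one may prescribe any $\kappa$ and any $\epsilon_0<(n-1-\delta)/n$.*

The universality argument of Zhang et al. (2026) permits the surrogate's supply to be scaled by a factor $\delta$. Part 2 shows that $\delta\ge n-1$ is necessary, even if all rational androids are allowed.

At unit supply, a precise part of the SMD theorem survives. Let $\bar{\mathbf p}\in\mathrm{int}\,\mathcal P$, and let $S\subseteq\Delta_n$ be nonempty and compact. Say that *anything goes in $S$ at $\bar{\mathbf p}$* if, for each $\epsilon>0$, there is a neighborhood $O$ of $\bar{\mathbf p}$ with this property: every finite data set with distinct prices in $O$ and shares in $S$ is matched within $\epsilon$, at each observation, by a market in $\mathcal M_{\rm AD}$.

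**Theorem 5.5 (Where anything goes).** *Anything goes in $S$ at $\bar{\mathbf p}$ if and only if $S\cup\{\bar{\mathbf p}\}\subseteq Z(\mathbf a)$ for some $\mathbf a\in\mathcal W$.*

Both theorems are proved in Appendix D.

## 6 Conclusion

When wealth has a given Lipschitz bound, rationality confines the local variation of market shares near most prices to that of a market of pair androids. The budgets of a suitable surrogate can be learned from aggregate data. In the worst case, the division of each budget between its two goods cannot be learned, and for exchange economies this costs exactly one bit.

The optimal convergence rate remains open. Our guarantees also concern a random test price. They do not cover a price selected by the planner, as in posted-price fair allocation, since such a price may lie in an exceptional cell.

## Roadmap of the appendix

Appendix A proves the structure theorem. Appendix B constructs the agents used in the converse results. Appendix C proves the statistical guarantees, and Appendix D treats total supply.

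## A Proof of the structure theorem

### A.1 One agent

Fix an agent and drop its index. An agent with $w\equiv0$ contributes nothing, so assume $R:=\sup w/\kappa>0$. Set
$$
\epsilon=2\Big(Rr+\sup_{\|\mathbf p-\mathbf p'\|_1\le r}|w(\mathbf p)-w(\mathbf p')|\Big)\in(0,4R].
$$
For each cell, define
$$
X_B=\{\mathbf x(\mathbf p):\mathbf p\in B\},\qquad
U_B=\{\mathbf y\in[0,R]^n:u(\mathbf y)\ge u(\mathbf x(\mathbf p))\text{ for some }\mathbf p\in B\}.
$$
In an exchange economy, add the agent's endowment $\mathbf b$ to every $X_B$ and every $U_B$. In either case $X_B\subseteq U_B\subseteq[0,R]^n$, and the sets $U_B$ are totally ordered by inclusion.

**Lemma A.1 (One segment per cell).** *There are $\boldsymbol\gamma_B^0,\boldsymbol\gamma_B^1\in\Delta_n$ and $t_B\ge0$ such that, for all $\mathbf p\in B$ and $\mathbf y\in X_B$,*
$$
\mathrm{dist}\big(\mathrm{diag}(\mathbf p)\mathbf y,\ w(\mathbf p_B)[\boldsymbol\gamma^0_B,\boldsymbol\gamma^1_B]\big)\le2(\epsilon+t_B).
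$$
*Moreover, $\sum_B\mathrm{vol}(B)\,t_B\le CR^{3/4}\epsilon^{1/4}$, where $C$ depends only on $n$.*

*Proof.* **Step 1: approximate supergradients.** Local non-satiation gives $\langle\mathbf p,\mathbf x(\mathbf p)\rangle=w(\mathbf p)$. It also gives $\langle\mathbf p,\mathbf y\rangle\ge w(\mathbf p)$ whenever $u(\mathbf y)\ge u(\mathbf x(\mathbf p))$. An endowment costs exactly $w(\mathbf p)$ at every price. Within a cell, the cost of a bundle in $[0,R]^n$ changes by at most $Rr$. Therefore, for every $\mathbf p\in B$,
$$
\langle\mathbf p,\mathbf y\rangle\ge w(\mathbf p)-\tfrac\epsilon2\quad(\mathbf y\in U_B),\qquad
\langle\mathbf p,\mathbf y\rangle\le w(\mathbf p)+\tfrac\epsilon2\quad(\mathbf y\in X_B).\tag{3}
$$

Identify $\mathbf p$ with $\mathbf q=(p_1,\dots,p_{n-1})$, and write $\xi(\mathbf y)=(y_j-y_n)_{j<n}$. Then $\langle\mathbf p,\mathbf y\rangle=y_n+\langle\mathbf q,\xi(\mathbf y)\rangle$. Define
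$$
f_B(\mathbf q)=\inf_{\mathbf y\in U_B}\{y_n+\langle\mathbf q,\xi(\mathbf y)\rangle\},\qquad\mathbf q\in[0,1]^{n-1}.
$$
These functions are bounded by $nR$ in absolute value. Since the sets $U_B$ are nested, the functions are totally ordered pointwise.

Let $\Xi_B=\mathrm{conv}\,\xi(\overline{X_B})\subseteq[-R,R]^{n-1}$. By (3) and $X_B\subseteq U_B$,
$$
f_B(\mathbf q')\le f_B(\mathbf q)+\langle\mathbf q'-\mathbf q,\boldsymbol\xi\rangle+\epsilon
\qquad(\mathbf q\in B,\ \mathbf q'\in[0,1]^{n-1},\ \boldsymbol\xi\in\Xi_B).\tag{4}
$$
Indeed, this holds for $\boldsymbol\xi\in\xi(X_B)$, and it is preserved by limits and convex combinations.

**Step 2: a thick set contains a grid triangle.** Let $D$ be the $\ell_\infty$ diameter of $\Xi_B$. Choose $\mathbf y^0,\mathbf y^1\in\overline{X_B}$ and $j$ with $\xi_j(\mathbf y^1)-\xi_j(\mathbf y^0)=D$. Let $t_B\le2R$ be the largest $\ell_\infty$ distance from a point of $\Xi_B$ to $[\xi(\mathbf y^0),\xi(\mathbf y^1)]$. If $n=2$, then $t_B=0$, and we proceed to Step 4.

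Fix $0<\rho\le R$, and suppose $t_B>6\rho$. Take a point of $\Xi_B$ at distance $t_B$ from the segment. The segment contains a point with the same $j$th coordinate. These two points differ by some $t>6\rho$ in a coordinate $l\ne j$.

The projection of $\Xi_B$ onto coordinates $(j,l)$ thus contains a triangle of area $Dt/2$ and Euclidean perimeter at most $3\sqrt2D$. Its inradius is at least $t/(3\sqrt2)$, so it contains an axis-parallel square of side $t/3>2\rho$. Hence the projection contains three points
$$
\boldsymbol\zeta_0\in\rho\mathbb Z^2,\qquad\boldsymbol\zeta_1=\boldsymbol\zeta_0+(\rho,0),\qquad\boldsymbol\zeta_2=\boldsymbol\zeta_0+(0,\rho).
$$
Give $B$ the label $(j,l,\boldsymbol\zeta_0)$. There are at most $n^2(3R/\rho)^2$ labels.

**Step 3: each label occupies little volume.** Fix a label, and fix all coordinates of $\mathbf q$ except $\boldsymbol\sigma=(q_j,q_l)$. Write $f_B(\boldsymbol\sigma)$ for the restriction of $f_B$ to this slice. For each cell with this label, define $\mathbf F_B\in\mathbb R^3$ by
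$$
F_{B,k}=\sup_{\boldsymbol\sigma\in[0,1]^2}\{f_B(\boldsymbol\sigma)-\langle\boldsymbol\sigma,\boldsymbol\zeta_k\rangle\},\qquad k=0,1,2.
$$
If $\boldsymbol\sigma$ lies in the slice of $B$, then (4) gives
$$
0\le F_{B,k}-f_B(\boldsymbol\sigma)+\langle\boldsymbol\sigma,\boldsymbol\zeta_k\rangle\le\epsilon.
$$
Subtracting these inequalities, we obtain
$$
|\rho\sigma_k-(F_{B,0}-F_{B,k})|\le\epsilon,\qquad k=1,2.\tag{5}
$$

The vectors $\mathbf F_B$ are totally ordered coordinatewise, and their entries are bounded by $(n+2)R$ in absolute value. Group the cells by $\lfloor\langle\mathbf 1,\mathbf F_B\rangle/\epsilon\rfloor$. Since $\epsilon\le4R$, there are at most $CR/\epsilon$ groups.

Two comparable vectors whose coordinate sums differ by at most $\epsilon$ are within $\ell_1$ distance $\epsilon$. By (5), the slices of all cells in one group therefore fit in a single square of side $3\epsilon/\rho$. The cells with this label occupy area at most $CR\epsilon/\rho^2$ in the slice.

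Apply Fubini's theorem and sum over the labels:
$$
\sum_{B:\,t_B>6\rho}\mathrm{vol}(B)\le CR^3\epsilon\rho^{-4}.
$$
Integrating this tail bound gives
$$
\sum_B\mathrm{vol}(B)\,t_B\le6\int_0^\infty\min\{1,CR^3\epsilon\rho^{-4}\}\,d\rho\le CR^{3/4}\epsilon^{1/4}.
$$

**Step 4: return to spending.** For $\mathbf y\in X_B$, choose $\mathbf y'\in[\mathbf y^0,\mathbf y^1]$ with $\|\xi(\mathbf y-\mathbf y')\|_\infty\le t_B$. By (3), $|\langle\mathbf p_B,\mathbf y-\mathbf y'\rangle|\le\epsilon$. It follows that $|y_n-y_n'|\le\epsilon+t_B$, and then $\|\mathbf y-\mathbf y'\|_\infty\le\epsilon+2t_B$. For $\mathbf p\in B$,
$$
\|\mathrm{diag}(\mathbf p)\mathbf y-\mathrm{diag}(\mathbf p_B)\mathbf y'\|_1\le Rr+\epsilon+2t_B\le\tfrac32\epsilon+2t_B.
$$
For $k=0,1$, the nonnegative vector $\mathrm{diag}(\mathbf p_B)\mathbf y^k$ has coordinate sum within $\epsilon/2$ of $w(\mathbf p_B)$. It is therefore within $\epsilon/2$ of $w(\mathbf p_B)\boldsymbol\gamma_B^k$ for some $\boldsymbol\gamma^k_B\in\Delta_n$. This proves the lemma. ∎

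### A.2 Proof of Theorem 4.1

Apply Lemma A.1 to each agent, and put $\eta_B=2\sum_i(\epsilon_i+t_{iB})$. By Fact 1, the sum of the agents' segments lies in some $Z(\mathbf a_B)$ with $\|\mathbf a_B\|_1=W(\mathbf p_B)$. Summing the lemma over agents with $\mathbf y=\mathbf x_i(\mathbf p)$ gives the bound for $\mathbf g(\mathbf p)$. Using $\mathbf y=\mathbf b_i$ gives the bound for $\mathrm{diag}(\mathbf p_B)\mathbf s$.

Finally, $\epsilon_i\le4R_i$ and Hölder's inequality give
$$
\sum_B\mathrm{vol}(B)\eta_B\le C\sum_iR_i^{3/4}\epsilon_i^{1/4}
\le C\Big(\sum_iR_i\Big)^{3/4}\Big(\sum_i\epsilon_i\Big)^{1/4}.
$$
Here $\sum_iR_i=\bar W/\kappa$ and $\sum_i\epsilon_i=2\bar Wr/\kappa+2\omega(r)$. ∎

## B Construction of the agents

### B.1 An agent that trades an arbitrary fraction

**Lemma B.1.** *Let $\mathbf b\ge\mathbf 0$, and let $w$ be a positive $C^1$ function on $\mathcal P$ with $w(\mathbf p)\le\langle\mathbf p,\mathbf b\rangle$. Fix a target good $l$ and $\epsilon>0$. There is a $C^1$ map $\mathbf y:\mathcal P\to\mathbb R^n_+$ with*
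$$
\langle\mathbf p,\mathbf y(\mathbf p)\rangle=w(\mathbf p),\qquad\|\mathrm{diag}(\mathbf p)\mathbf y(\mathbf p)/w(\mathbf p)-\mathbf e_l\|_1\le\epsilon,
$$
*for which the following holds. Let $\theta:\mathcal P\to(0,1]$ be continuous and equal to one wherever $w(\mathbf p)<\langle\mathbf p,\mathbf b\rangle$. Then there is a continuous, strictly increasing, quasi-concave $u:\mathbb R^n\to\mathbb R$ such that, for every $\mathbf p\in\mathcal P$,*
$$
\mathbf x(\mathbf p)=(1-\theta(\mathbf p))\mathbf b+\theta(\mathbf p)\mathbf y(\mathbf p)
$$
*maximizes $u$ on $\{\mathbf x\in\mathbb R^n:\langle\mathbf p,\mathbf x\rangle\le w(\mathbf p)\}$. The maximizer is unique for $\mathbf p\in\mathrm{int}\,\mathcal P$. If $\theta$ is Lipschitz, $u$ can be taken concave.*

*Proof.* Use normalized prices $\mathbf q=\mathbf p/w(\mathbf p)$, and let $Q$ be their range. This is a bi-Lipschitz $C^1$ change of variables, and $\langle\mathbf q,\mathbf b\rangle\ge1$ on $Q$. With $\bar q=\max_Q\|\mathbf q\|_\infty$ and $\beta>0$, put
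$$
\varphi(\mathbf q)=\tfrac\beta2\|\mathbf q\|_2^2-\langle\mathbf e_l+\beta\bar q\mathbf 1,\mathbf q\rangle,\qquad
\mathbf c(\mathbf q)=-\nabla\varphi(\mathbf q)\ge\mathbf e_l,\qquad
\mathbf y=\frac{\mathbf c(\mathbf q)}{\langle\mathbf q,\mathbf c(\mathbf q)\rangle}.
$$
For small $\beta$, this $\mathbf y$ has the required accuracy.

Let $\lambda(\mathbf q)=\theta/\langle\mathbf q,\mathbf c(\mathbf q)\rangle>0$. We have $\langle\mathbf q,\mathbf x(\mathbf q)\rangle=1$. For $\mathbf q'\in Q$, the inequality $\langle\mathbf q',\mathbf b\rangle\ge1$ gives
$$
\langle\mathbf q',\mathbf x(\mathbf q)\rangle-1\ge\lambda(\mathbf q)\langle\mathbf q'-\mathbf q,\mathbf c(\mathbf q)\rangle
=\lambda(\mathbf q)\big[\varphi(\mathbf q)-\varphi(\mathbf q')+\tfrac\beta2\|\mathbf q'-\mathbf q\|_2^2\big].\tag{6}
$$

In the spirit of Afriat (1967), set
$$
u(\mathbf x)=\min_{\mathbf q'\in Q}G(\mathbf q',\langle\mathbf q',\mathbf x\rangle-1),
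$$
where $G$ is continuous and strictly increasing in its second argument. Then $u$ is continuous, strictly increasing and quasi-concave. Any bundle affordable at $\mathbf q$ has utility at most $G(\mathbf q,0)$. Optimality of $\mathbf x(\mathbf q)$ thus follows from
$$
G(\mathbf q',\langle\mathbf q',\mathbf x(\mathbf q)\rangle-1)\ge G(\mathbf q,0)\qquad(\mathbf q,\mathbf q'\in Q).\tag{7}
$$

**Continuous case.** Take
$$
G(\mathbf q',t)=\varphi(\mathbf q')+\max_{\tilde{\mathbf q}\in Q}\big\{t/\lambda(\tilde{\mathbf q})-\tfrac\beta2\|\mathbf q'-\tilde{\mathbf q}\|_2^2\big\}.
$$
Then $G(\mathbf q,0)=\varphi(\mathbf q)$. Inequality (7) follows from (6) by choosing $\tilde{\mathbf q}=\mathbf q$.

**Lipschitz case.** Take $G(\mathbf q',t)=e^{-M\varphi(\mathbf q')}(t/\lambda(\mathbf q')-1/M)$, which makes $u$ concave. Write $\varrho=\lambda(\mathbf q)/\lambda(\mathbf q')$ and $d=\varphi(\mathbf q)-\varphi(\mathbf q')$. By (6), it suffices to show
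$$
M\varrho d+e^{-Md}-1+\tfrac12M\beta\varrho\|\mathbf q'-\mathbf q\|_2^2\ge0.
$$
The minimum of $M\varrho d+e^{-Md}$ over $d\in\mathbb R$ is $\varrho-\varrho\ln\varrho\ge1-(\varrho-1)^2$. Since $\lambda$ is Lipschitz and bounded away from zero, $(\varrho-1)^2/\varrho$ is at most a fixed multiple of $\|\mathbf q'-\mathbf q\|_2^2$. A large $M$ therefore gives (7).

**Uniqueness.** In both cases, as $\mathbf q'\to\mathbf q$ with $t=O(\|\mathbf q'-\mathbf q\|)$,
$$
G(\mathbf q',t)=G(\mathbf q,0)+\mu\,[t-\lambda(\mathbf q)\langle\mathbf q'-\mathbf q,\mathbf c(\mathbf q)\rangle]+o(\|\mathbf q'-\mathbf q\|)
$$
for some $\mu=\mu(\mathbf q)>0$. In the continuous case, this holds because a maximizing $\tilde{\mathbf q}$ is within $O(|t|^{1/2})$ of $\mathbf q'$, and the maximum lies between $t/\lambda(\mathbf q')$ and $t/\lambda(\tilde{\mathbf q})$.

Any optimal $\mathbf x$ satisfies $\langle\mathbf q,\mathbf x\rangle=1$ and $G(\mathbf q',\langle\mathbf q'-\mathbf q,\mathbf x\rangle)\ge G(\mathbf q,0)$ for all $\mathbf q'$. At an interior price, the expansion forces $\mathbf x-\lambda(\mathbf q)\mathbf c(\mathbf q)$ to be orthogonal to the tangent space of $Q$. That space and $\mathbf q$ together span $\mathbb R^n$, so $\mathbf x$ is determined. ∎

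### B.2 Filling a zonotope

For $\boldsymbol\vartheta\in[0,1]^{\binom n2}$, write
$$
Z(\mathbf a;\boldsymbol\vartheta)=\sum_{j<l}a_{jl}\big((1-\vartheta_{jl})\mathbf e_j+\vartheta_{jl}\mathbf e_l\big).
$$
This parametrizes $Z(\mathbf a)$.

**Lemma B.2.** *Let $\epsilon$, $\mathcal B$ and $\mathbf a_B$ be as in Theorem 4.2. Let $O_B$ be open, with closure in $\mathrm{int}\,B$. There are Lipschitz wealth functions summing to one, and a continuous map $\Gamma$, such that:*

1. *$\|\Gamma(\mathbf p,\boldsymbol\vartheta)-Z(\mathbf a_B;\boldsymbol\vartheta)\|_1\le6\epsilon$ for all $\mathbf p\in O_B$ and all $\boldsymbol\vartheta$.*
2. *For every Lipschitz $\boldsymbol\theta:\mathcal P\to[0,1]^{\binom n2}$ equal to $\mathbf 1$ outside $\bigcup_BO_B$, some market with these wealth functions and concave utilities has $\mathbf g(\mathbf p)=\Gamma(\mathbf p,\boldsymbol\theta(\mathbf p))$ on $\mathcal P$.*

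*Proof.* Put $\psi_0=\kappa\epsilon/(2|\mathcal B|)$. Choose smooth functions $\psi_B$ with values in $[\psi_0,1]$, equal to $1$ on $O_B$ and to $\psi_0$ outside $B$.

For each cell $B$ and each $j<l$ with $a_{B,jl}>0$, apply Lemma B.1 with target $l$, accuracy $\epsilon$, and
$$
\mathbf b=\frac{(1-\epsilon)a_{B,jl}}{p_{B,j}}\mathbf e_j,\qquad w(\mathbf p)=\psi_B(\mathbf p)\langle\mathbf p,\mathbf b\rangle.
$$
Let this agent trade the fraction $\epsilon+(1-\epsilon)\theta_{jl}(\mathbf p)$ on $O_B$, and the fraction one elsewhere. This function is Lipschitz.

At $\mathbf p\in B$, we have $|p_j/p_{B,j}-1|\le\epsilon/2$. The agents of $B$ therefore have total wealth at most $1-\epsilon/2$. The agents of other cells have total wealth at most $|\mathcal B|\psi_0/\kappa=\epsilon/2$. Give the remaining wealth to one agent with utility $x_1$.

The maps $\mathbf y$ of Lemma B.1 do not depend on the traded fractions. Aggregate spending at $\mathbf p$ is thus a fixed function $\Gamma$ of $\mathbf p$ and $\boldsymbol\theta(\mathbf p)$. To make $\Gamma$ continuous, define it using the fraction $1-(1-\epsilon)(1-\vartheta_{jl})(\psi_B-\psi_0)/(1-\psi_0)$, which agrees with the one above for every allowed $\boldsymbol\theta$. This proves part 2.

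On $O_B$, the agent for $\{j,l\}$ has wealth between $(1-\frac32\epsilon)a_{B,jl}$ and $a_{B,jl}$. Its share vector is within $3\epsilon$ of $(1-\vartheta_{jl})\mathbf e_j+\vartheta_{jl}\mathbf e_l$. The agents not belonging to $B$ spend at most $\frac32\epsilon$ in total. Adding the three errors gives part 1. ∎

*Proof of Theorem 4.2.* Grid cells have null boundaries, so we can choose the sets $O_B$ such that their union $O$ misses volume at most $\epsilon$. Write each observation as $\mathbf g_k=Z(\mathbf a_B;\boldsymbol\vartheta_k)$. Bump functions with disjoint supports give a Lipschitz $\boldsymbol\theta$ that equals $\mathbf 1$ outside $O$ and satisfies $\boldsymbol\theta(\mathbf p_k)=\boldsymbol\vartheta_k$. Apply Lemma B.2. ∎

## C Proof of the performance guarantees

### C.1 Proof of Theorem 5.1

For $J\subseteq\{1,\dots,n\}$, write $\mathbf g(J)=\sum_{j\in J}g_j$. If $\mathbf g\in\Delta_n$ and $\mathbf a\in\mathcal W$, then
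$$
\mathrm{dist}(\mathbf g,Z(\mathbf a))=2\max_J\Big\{\mathbf g(J)-\sum_{\{j,l\}\cap J\ne\emptyset}a_{jl}\Big\}.\tag{8}
$$
To see this, use $\|\mathbf g-\mathbf g'\|_1=2-2\sum_j\min(g_j,g_j')$. The maximum of the last sum over $\mathbf g'\in Z(\mathbf a)$ is a maximum flow, in which pair $\{j,l\}$ supplies at most $a_{jl}$ to its two goods and good $j$ absorbs at most $g_j$. The max-flow min-cut theorem gives (8).

Consider the $K$ observations together with the test observation. Call an observation a *record* if, for some $J$, its value of $\mathbf g(J)$ strictly exceeds that of every other observation in its cell. An observation alone in its cell counts as a record. There are at most $2^n|\mathcal B|$ records. By exchangeability, the test observation is a record with probability at most $2^n|\mathcal B|/(K+1)$.

Suppose it lies in $B$ and is not a record. By (8), its distance to $Z(\hat{\mathbf a}_B)$ is at most the largest training distance in $B$. That distance is at most $\eta_B$, because the weights $\mathbf a_B$ of Theorem 4.1 are feasible in Algorithm 1. Distances never exceed two, so the expected distance is at most
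$$
\sum_B\tau(B)\eta_B+\frac{2^{n+1}|\mathcal B|}{K+1}\le C\Big(r^{1/4}+\frac{r^{-(n-1)}}{K}\Big).
$$
Substitute $r=K^{-4/(4n-3)}$. ∎

### C.2 A lower bound for all rules

**Lemma C.1.** *Let $O$ be a finite disjoint union of open sets $O_i\subseteq\mathcal P$, and let $\nu_i$ be distributions on $[0,1]^d$. Suppose that, for a fixed Borel map $\Gamma$, the class $\mathcal M$ contains a market with $\mathbf g(\mathbf p)=\Gamma(\mathbf p,\boldsymbol\theta(\mathbf p))$ for every Lipschitz $\boldsymbol\theta:\mathcal P\to[0,1]^d$ equal to $\mathbf 1$ outside $O$. Suppose also that a bounded Borel function $\underline\ell$ satisfies*
$$
\mathbb E_{\boldsymbol\vartheta\sim\nu_i}\,\ell(\alpha,\mathbf p,\Gamma(\mathbf p,\boldsymbol\vartheta))\ge\underline\ell(\mathbf p)\qquad\text{for all }\alpha\text{ and all }\mathbf p\in O_i.
$$
*Then $\mathrm{Risk}_K(\mathcal M)\ge\int_O\underline\ell\,d\tau$ for every $K$.*

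*Proof.* We may assume $\underline\ell\ge0$. Up to a null set, split the sets $O_i$ into finitely many disjoint open sets $D$ with $\tau(D)\le\delta$. Independently draw $\boldsymbol\vartheta_D\sim\nu_i$ for each $D\subseteq O_i$. For $\sigma>0$, set
$$
\phi_D(\mathbf p)=\min\{1,\mathrm{dist}(\mathbf p,D^c)/\sigma\},\qquad
\boldsymbol\theta=\mathbf 1-\sum_D\phi_D\,(\mathbf 1-\boldsymbol\vartheta_D).
$$
This defines a random market in $\mathcal M$, whose spending outside $D$ does not depend on $\boldsymbol\vartheta_D$.

Condition on a test price with $\phi_D(\mathbf p)=1$. With probability at least $1-K\delta$, no training price lies in $D$. On that event the action is independent of $\boldsymbol\vartheta_D$, and its expected loss is at least $\underline\ell(\mathbf p)$. Worst-case risk is at least average risk. Let $\sigma\to0$ and then $\delta\to0$. ∎

### C.3 Proof of Theorem 5.2 and Remark 1

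**Upper bounds.** Put $\mathbf h=\mathbf h(\hat{\mathbf a}(\mathbf p))$ and $\mathbf g=\mathbf g(\mathbf p)$. Let $\mathbf g^*$ be a point of $Z(\hat{\mathbf a}(\mathbf p))$ nearest to $\mathbf g$, and let $D=\|\mathbf g-\mathbf g^*\|_1$.

By (1), $|g_j^*-h_j|\le h_j\le\frac12$. The forecast $\mathbf h$ therefore has $\ell_\infty$ loss at most $\frac12+D$. Also $(g^*_j-\chi h_j)_+\le(1-\chi/2)_+\,g_j^*$, so the stock $\chi\mathbf h$ has loss at most $(1-\chi/2)_++D$.

For the Kullback–Leibler loss, forecast $\tilde{\mathbf h}=(1-\sigma)\mathbf h+\sigma\mathbf 1/n$ with $\sigma=1/(K+1)$. Split $\mathbf g=\mathbf g'+\mathbf g''$, where $g_j'=\min(g_j,2h_j)$. By (1), $\|\mathbf g''\|_1\le D$. The log-sum inequality gives
$$
\sum_jg_j\log_2\frac{g_j}{\tilde h_j}
\le\sum_jg_j'\log_2\frac{g_j'}{(1-\sigma)h_j}+\sum_jg_j''\log_2\frac{g_j''}{\sigma/n}
\le\log_2\frac2{1-\sigma}+D\log_2\frac n\sigma.
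$$
Theorem 5.1 bounds $\mathbb ED$ in all three cases.

**Lower bounds.** Fix $\epsilon<1/2$. Apply Lemma B.1 to two agents with linear wealth. The first owns $\mathbf e_1$ and targets good 2. The second owns $\mathbf 1-\mathbf e_1$ and targets good 1. For a Lipschitz $\theta:\mathcal P\to[0,1]$, let them trade the fractions $\epsilon+(1-\epsilon)\theta$ and $\epsilon+(1-\epsilon)(1-\theta)$, respectively.

Then $g_1\le\epsilon$ where $\theta=1$, and $g_1\ge1-\epsilon$ where $\theta=0$. Give these two outcomes equal probability. Every forecast has average $\ell_\infty$ loss at least $\frac12-\epsilon$. Every stock has average loss at least
$$
\tfrac12(1-\epsilon-h_1)+\tfrac12\Big(1-\epsilon-\sum_{j>1}h_j\Big)\ge1-\epsilon-\chi/2.
$$
Merging goods $2,\dots,n$ can only decrease Kullback–Leibler divergence. With $H$ the binary entropy, the average divergence is therefore at least
$$
\frac{1-\epsilon}2\log_2\frac1{h_1(1-h_1)}-H(\epsilon)\ge1-\epsilon-H(\epsilon).
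$$
Apply Lemma C.1 with $O=\mathrm{int}\,\mathcal P$, and let $\epsilon\to0$.

**Walras's law alone.** The forecast $\mathbf 1/n$ and the stock $\chi\mathbf 1/n$ attain the stated values. For the lower bounds, apply Lemma C.1 with $\Gamma(\mathbf p,\cdot)$ the Euclidean projection of $[0,1]^n$ onto $\Delta_n$, and with $\nu$ uniform on $\mathbf e_1,\dots,\mathbf e_n$. Jensen's inequality gives the three values.

**Constant wealth.** Take one agent with $\mathbf b=\mathbf 1$, so that $w\equiv1$. Choose its target $l$ with $\mathbb Ep_l\le1/n$. By Lemma B.1, its share of good $l$ can be arbitrarily close to $p_l$ or to $1$. Lemma C.1 gives $\ell_\infty$ risk at least $\frac12(1-\mathbb Ep_l)$. ∎

### C.4 Proof of Theorem 5.3

Let $\varpi$ be a concave modulus of continuity of $\ell$ in $(\mathbf p,\mathbf g)$, uniform in $\alpha$. The set $Z(\mathbf a)$ varies continuously in Hausdorff distance, so $V$ is continuous. Write $\bar V(\mathbf p)=\max_{\mathbf a\in\mathcal W}V(\mathbf p,\mathbf a)$.

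For the upper bound, play a measurably selected optimal distribution for $(\mathbf p,\hat{\mathbf a}(\mathbf p))$. By Theorem 5.1 and Jensen's inequality, the risk is at most $V^*+\varpi(CK^{-1/(4n-3)})$.

For the lower bound, take the $r$-grid with $r=\kappa\epsilon/2$, and let $\mathbf a_B$ attain $\bar V(\mathbf p_B)$. A zero-sum game with continuous payoff on compact metric strategy spaces has a value and optimal mixed strategies (Glicksberg, 1952). Hence there is a distribution $\nu_B$ with
$$
\mathbb E_{\boldsymbol\vartheta\sim\nu_B}\,\ell(\alpha,\mathbf p_B,Z(\mathbf a_B;\boldsymbol\vartheta))\ge\bar V(\mathbf p_B)\qquad\text{for all }\alpha.
$$
Choose the sets $O_B$ in Lemma B.2 to have total probability at least $1-\epsilon$. The resulting wealth functions determine a finite $L$ that does not depend on $K$. By Lemma C.1,
$$
\mathrm{Risk}_K(\mathcal M_L)\ge\sum_B\tau(O_B)\bar V(\mathbf p_B)-\varpi(r+6\epsilon).
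$$
The right side tends to $V^*$ as $\epsilon\to0$. The iterated limit exists because the risk is nonincreasing in $K$ and nondecreasing in $L$. ∎

### C.5 Proof of Corollary 5.1

Delete the last coordinate, so that $\Delta_n$ has Lebesgue measure $1/(n-1)!$. The measure of a zonotope in $\mathbb R^{n-1}$ is the sum of the absolute determinants of all sets of $n-1$ generators (Shephard, 1974). For the vectors $\mathbf e_j-\mathbf e_l$, the absolute determinant is one if the pairs form a spanning tree and zero otherwise. By the matrix-tree theorem,
$$
\mathrm{vol}(Z(\mathbf a))=(n-1)!\sum_{\text{spanning trees }T}\ \prod_{\{j,l\}\in T}a_{jl}=\frac{(n-1)!}{n}\prod_{k=1}^{n-1}\lambda_k,
$$
where $\lambda_1,\dots,\lambda_{n-1}$ are the largest eigenvalues of the Laplacian with edge weights $\mathbf a$. They are nonnegative and sum to two. The AM–GM inequality gives $\mathrm{vol}(Z(\mathbf a))\le v_n$, with equality for uniform weights.

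The action space is compact in Hausdorff distance, and the loss is continuous. If $v\ge v_n$, the action $S=Z(\mathbf a)$ gives $V^*=0$.

If $v<v_n$, let $\mathbf g$ be uniform on the zonotope with uniform weights. Every allowed $S$ has positive expected distance from $\mathbf g$. By compactness the minimum over $S$ is positive, so $V^*>0$. Theorem 5.3 completes the proof. ∎

## D Proof of the results on total supply

### D.1 Proof of Theorem 5.4

**Part 1.** Work on $\mathcal P_{\kappa/2}$, whose interior contains $\mathcal P_\kappa$. Give agent $l$ the endowment $\mathbf b_l=\mathbf 1-\mathbf e_l$, linear wealth, and target $l$. These endowments sum to $(n-1)\mathbf 1$.

As the error in Lemma B.1 tends to zero, the full trades $\mathbf y_l-\mathbf b_l$ converge uniformly to $\mathbf e_l/p_l-\mathbf 1$. These $n$ limits are affinely independent in the hyperplane $\mathbf p^\perp$, and
$$
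\mathbf z=\sum_lp_l(1+z_l)\,(\mathbf e_l/p_l-\mathbf 1).
$$
The coefficients are positive and sum to one. By compactness, once the error is small enough, $\mathbf z(\mathbf p)$ also has positive barycentric coordinates $\theta_l(\mathbf p)$ with respect to the points $\mathbf y_l(\mathbf p)-\mathbf b_l\in\mathbf p^\perp$.

These coordinates are continuous, and they are Lipschitz if $\mathbf z$ is locally Lipschitz. Lemma B.1 gives agents with net trades $\theta_l(\mathbf y_l-\mathbf b_l)$, which sum to $\mathbf z$. Finally, add $\mathbf s-(n-1)\mathbf 1$ to the first endowment and translate that agent's utility by the same vector. Its net trades do not change.

**Part 2.** Choose $\kappa$, a nonempty open set $O\subseteq\mathcal P_\kappa$, and $\delta<n-1$ such that $\langle\mathbf p,\mathbf s\rangle\le\delta$ on $O$. Prices near $\mathbf e_j$ will do. If $\mathbf s=\delta\mathbf 1$, any $\kappa$ works. Constants below may depend on $\mathbf s$ and $O$.

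In every cell of positive volume in the $r$-grid, choose $n$ distinct prices $\mathbf p^{B,1},\dots,\mathbf p^{B,n}$. Choose a smooth map $\mathbf g^\circ:\mathrm{int}\,\Delta_n\to\mathrm{int}\,\Delta_n$ with $g_l^\circ(\mathbf p^{B,l})\ge1-r$ for all $B$ and $l$. The function $\mathbf z=\mathrm{diag}(\mathbf p)^{-1}\mathbf g^\circ-\mathbf 1$ is admissible.

Consider any exchange economy with supply $\mathbf s$, and let $E$ be its error in the statement. It has $\bar W\le\|\mathbf s\|_1$ and $\omega(r)\le r\|\mathbf s\|_1$. By Theorem 4.1, some cell $B$ of positive volume that meets $O$ has $\eta_B\le Cr^{1/4}$. The economy's spending satisfies
$$
g_l(\mathbf p^{B,l})\ge1-r-E+p^{B,l}_l(s_l-1).
$$
Sum over $l$ and compare with (2):
$$
n-1-nE+W(\mathbf p_B)-Cr\le2W(\mathbf p_B)+n\eta_B.
$$
Since $W(\mathbf p_B)\le\delta+Cr$, we get $E\ge(n-1-\delta)/n-Cr^{1/4}$. The constant is the same for all economies with supply $\mathbf s$, so a small $r$ proves the claim. ∎

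### D.2 Proof of Theorem 5.5

**Necessity.** Fix $\epsilon>0$. Shrink the corresponding neighborhood $O$ so that it is open, lies in $\mathcal P$, and has diameter at most $\epsilon$. Take a finite $\epsilon$-net of $S$ consisting of points of $S$.

For small $r$, the cells of the $r$-grid that have positive volume and lie in $O$ cover at least half of $O$. In each such cell, assign all points of the net to distinct prices. Some market in $\mathcal M_{\rm AD}$ matches these data within $\epsilon$.

By Theorem 4.1, one of these cells has $\eta_B\le Cr^{1/4}/\mathrm{vol}(O)$, which is at most $\epsilon$ for small $r$. Every point of $S$ is then within $3\epsilon$ of $Z(\mathbf a_B)$. The last assertion of Theorem 4.1 puts $\bar{\mathbf p}$ within $2\epsilon$ of the same set. Let $\epsilon\to0$ and use the compactness of $\mathcal W$.

**Sufficiency.** Since $\bar{\mathbf p}\in Z(\mathbf a)$, we can split each weight as $a_{jl}=a_{j\to l}+a_{l\to j}$, with nonnegative parts satisfying $\sum_{l\ne j}a_{j\to l}=\bar p_j$.

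For each positive part $a_{j\to l}$, use Lemma B.1 to create an agent with endowment $a_{j\to l}\mathbf e_j/\bar p_j$, linear wealth, target $l$ and accuracy $\epsilon<1$. The endowments sum to $\mathbf 1$, and
$$
\sum_{j\ne l}a_{j\to l}[\mathbf e_j,\mathbf e_l]=Z(\mathbf a).
$$
At prices within $\kappa\epsilon$ of $\bar{\mathbf p}$, this agent's wealth differs from $a_{j\to l}$ by at most $\epsilon a_{j\to l}$.

Given finite data at such prices, represent each $\mathbf g_k\in S$ by a choice of fractions in the displayed sum. Choose Lipschitz traded fractions with values in $[\epsilon,1]$ that are within $\epsilon$ of these choices at the prices $\mathbf p_k$. The resulting exchange economy matches every observation within $4\epsilon$. Since $\epsilon$ is arbitrary, anything goes in $S$ at $\bar{\mathbf p}$. ∎
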